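# The colored knapsack problem: pairing properties and faster exact algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Colored Knapsack Problem (CKP) asks for a most profitable set of items that fits in a knapsack and can be ordered so that adjacent items have different colors. For $n$ items and capacity $b$, the best known running times are $O(bn^4)$ and $O(b^2n^3)$, due to Ciccarelli, Helber and Mühmer. We give a deterministic exact algorithm running in $O(bn^2)$ time and a randomized exact algorithm running in $O(bn^{3/2}\log n)$ time. Both allow any number of colors and profits of either sign. The randomized algorithm also runs in $O(n^2W\log n)$ time, where $W$ is the largest weight, and in $O(bn\log n)$ time when all weights are within a constant factor of each other. Both algorithms encode the color condition in a small acyclic network. We prove that the first network has optimal order of size among layered networks, and that the second is optimal up to a logarithmic factor among all random networks. We also obtain faster approximation schemes.

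*Keywords:* Knapsack Problem, Dynamic Programming, Randomized Algorithms, Matchings

## 1. Introduction

Let $\mathcal I=\{1,\dots,n\}$ be a set of $n\ge2$ items. Item $i$ has a profit $p_i\in\mathbb Z$, a weight $w_i\in\mathbb Z_{>0}$ and a color $\kappa_i\in\{1,\dots,m\}$, where $m\le n$. For a set $S$ of items, let $p(S)$ and $w(S)$ be its total profit and weight, and let $k_c(S)$ be its number of items of color $c$.

We call $S$ *color-feasible* if it has an ordering in which adjacent items differ in color. This holds exactly when $2k_c(S)\le |S|+1$ for every $c$ [3]. For a capacity $b\in\mathbb Z_{>0}$, the *Colored Knapsack Problem* (CKP) is therefore

$$
\max\{\,p(S) : S\subseteq\mathcal I,\ \ w(S)\le b,\ \ 2k_c(S)\le |S|+1\ \text{ for all } c\,\}.
$$

The classical Knapsack Problem (KP) is the case in which all colors are distinct.

Write $W=\max_i w_i$ and $w_{\min}=\min_i w_i$. We may assume $W\le b\le nW$. A set that fits in the knapsack has at most

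$$
r=\min\{n,\lfloor b/w_{\min}\rfloor\}
$$

items. Running times count arithmetic operations, comparisons and draws of uniform random integers.

As an example, take $b=10$ and the following items.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_i$ | 2 | 2 | 2 | 2 | 4 | 2 |
| $p_i$ | 1 | 6 | 6 | 6 | 7 | −1 |
| $\kappa_i$ | 1 | 2 | 2 | 2 | 2 | 3 |

The KP optimum $\{2,3,4,5\}$ has profit 25 but only one color. The CKP optimum is $\{1,2,3,4,6\}$, with profit 18 and ordering $2,1,3,6,4$. It needs the unprofitable item 6 as a separator.

### 1.1. Motivation and related work

The CKP is the pricing problem in column generation for colored bin packing [3]. Ciccarelli, Helber and Mühmer [8] introduced it as a problem in its own right and gave two dynamic programs. The first runs in $O(bn^4)$ time and keeps three counters: the number of packed items, the largest color count and the count of the current color. The second combines whole color classes and runs in $O(b^2n^3)$ time.

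Two later papers build on these programs. Boyer and Salazar-Aguilar [4] replace the largest color count by the number of separators still missing. Their algorithm is faster in practice, but it keeps three counters and the bound $O(bn^4)$. Ciccarelli and Furini [7] derive approximation schemes running in $O(n^5/\varepsilon)$ time for nonnegative profits and $O(n^6/\varepsilon)$ time in general. To our knowledge, the exact bounds of [8] have not been improved. For comparison, Bellman's algorithm solves the KP in $O(bn)$ time [2], a bound recently lowered by a sublogarithmic factor [11].

Our randomized algorithm borrows several ideas. Bringmann and Cassis [6] and He and Xu [9] speed up KP algorithms by partitioning or ordering the items at random, so that the partial sums of an optimal solution stay near their means. Random blocks holding logarithmically many solution items appear in Bringmann's subset sum algorithm [5]. Our random grouping of colors is in the spirit of color coding [1].

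With two colors, the idea of [6, 9] applies directly to the difference of the two color counts. With many colors, a constraint may be tight for an unknown color, and guessing that color costs a factor $m$. The main new step is to avoid this guess.

### 1.2. Outline and contributions

Section 2 restates the color condition in terms of pairs of differently colored items and proves the structural properties we need.

Section 3 presents two exact algorithms. The first is deterministic, uses one counter in place of three, and runs in $O(bnr)\subseteq O(bn^2)$ time (Proposition 1). The second is our **main result** (Proposition 2). It always returns a feasible solution, returns an optimal one with constant probability, and runs in time

$$
O\big(n\sqrt{r\,b\,W}\,\log 2r\big)\ \subseteq\ O\Big(\min\Big\{bn^{3/2},\ \ n^2W,\ \ bn\sqrt{W/w_{\min}}\Big\}\log n\Big).
$$

The three bounds on the right follow from $r\le n$, $W\le b\le nW$ and $r\le b/w_{\min}$. We also deduce a randomized exact bound of $O(n+b^{5/2}\log^2 2b)$, and approximation schemes faster than those of [7].

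Section 4 proves lower bounds on the size of the underlying networks. Section 5 concludes.

## 2. Properties of color-feasible sets

Call a set of items *pairable* if it can be partitioned into pairs, each containing two different colors. Add a dummy item $0$ with weight 0, profit 0 and a new color $m+1$, and let $\mathcal I_0=\mathcal I\cup\{0\}$. The parameters $w_{\min}$ and $r$ still refer to the original items.

**Lemma 1.** *A set $T\subseteq\mathcal I_0$ is pairable if and only if $|T|$ is even and $2k_c(T)\le|T|$ for all $c$. A set $S\subseteq \mathcal I$ is color-feasible if and only if $S$ or $S\cup\{0\}$ is pairable.*

*Proof.* The conditions on $T$ are clearly necessary. If they hold and $|T|=2s$, sort $T$ by color and pair position $j$ with position $j+s$. Two paired items of equal color would force $s+1$ items of that color, which is excluded.

If $|S|$ is even, then $2k_c(S)\le|S|+1$ is equivalent to $2k_c(S)\le |S|$. If $|S|$ is odd, then $|S|+1=|S\cup\{0\}|\ge2$, and the condition for the dummy color holds automatically. ∎

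From now on, a *solution* is a pairable subset of $\mathcal I_0$ of weight at most $b$. A solution with $2s$ items has $2s\le r+1$, so $s\le r$.

Let $T$ be pairable with $|T|=2s>0$, and let $c$ be the color of its $s$-th item in color order. The *median split* divides $T$ into the sets $X$, $Y$ and $Z$ of items with color less than, equal to and greater than $c$. By the choice of $c$ and Lemma 1,

$$
|X|,\ |Y|,\ |Z|\le s. \tag{1}
$$

An optimal solution may leave much of the capacity unused. The next lemma, based on the classical alternating-path argument, shows that the capacity can then be ignored. Call $T$ *better* than $T'$ if $(p(T),-w(T))$ is lexicographically larger than $(p(T'),-w(T'))$.

**Lemma 2.** *Let $T^\ast$ be a best solution. If $w(T^\ast)\le b-2W$, then no pairable set, of any weight, is better than $T^\ast$.*

*Proof.* Suppose that $T$ is pairable and better. View pairings of $T^\ast$ and $T$ as matchings $M^\ast$ and $M$ in the graph that joins items of different colors. The components of $M^\ast\triangle M$ are alternating paths and cycles.

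Exchanging the edges of $M^\ast$ for those of $M$ in one component gives a matching. Its covered set is pairable and differs from $T^\ast$ in at most two items, the ends of the component. It is therefore a solution.

Exchanging in all components turns $T^\ast$ into $T$. Hence the changes in $(p,-w)$ caused by the individual components add up to a lexicographically positive vector. At least one change is lexicographically positive, contradicting the choice of $T^\ast$. ∎

We next split the colors into two sides. For a set $A$ of colors, let $g_i=1$ if $\kappa_i\in A$ and $g_i=-1$ otherwise. Write $T_A=\{i\in T:\kappa_i\in A\}$.

**Lemma 3.** *Let $T$ be pairable with $|T|=2s>0$.*

*(i) If each color is put in $A$ independently with probability $1/2$, then $s/2\le |T_A|\le 3s/2$ with probability at least $1/4$.*

*(ii) If $s\le|T_A|\le 3s/2$, there are sets $F,P\subseteq T_A$ with no color in common such that $|F|=|T_A|-s$ and $|P|\ge |F|+s/4$.*

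*Proof.* (i) Let $G_X,G_Y,G_Z$ be the sums of $g_i$ over the parts of the median split. These variables are independent and symmetric, and by (1) each has absolute value at most $s$.

With probability at least $1/2$ we have $G_XG_Y\le0$, which gives $|G_X+G_Y|\le s$. Given $G_X$ and $G_Y$, with probability at least $1/2$ we have $(G_X+G_Y)G_Z\le0$. When both events occur, $G_X+G_Y+G_Z=2|T_A|-2s$ lies in $[-s,s]$.

(ii) Put $a=|T_A|$, and note that $a-s\le a/3$. We divide $T_A$ into two groups that share no color and have at least $a-s$ items each.

If some color has at least $a/3$ items in $T_A$, let it form one group. It has at most $s$ items, so the other group has at least $a-s$. Otherwise, add whole colors to the first group until it has at least $a/3$ items. It then has fewer than $2a/3$, so both groups are large enough.

Let $P$ be the larger group, and let $F$ consist of $a-s$ items of the other. Then $|P|-|F|\ge a/2-(a-s)\ge s/4$. ∎

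Moving $F$ to the other side would balance the two sides exactly. Part (ii) says that the items of $F$ have many spare partners on their own side, even when a color constraint is tight.

## 3. Two faster dynamic programming algorithms

A *packing network* is a directed acyclic graph with a source and a sink in which some arcs carry an item of $\mathcal I_0$. We require that the items along every source–sink path are distinct and form a pairable set. The network *represents* the sets obtained in this way. Its *size* is its number of nodes and arcs.

Given such a network, let $f(v,q)$ be the largest profit of a path of weight $q$ from the source to $v$. At the source, $f$ equals $0$ for $q=0$ and $-\infty$ otherwise. At other nodes,

$$
f(v,q)=\max_{e=(u,v)}\ \{f(u,q-w_e)+p_e\}, \tag{2}
$$

where $w_e$ and $p_e$ are the weight and profit of the item on $e$, or zero if there is none. We evaluate (2) in topological order for $0\le q\le b$, treating all other entries as $-\infty$. Backtracking then gives a most profitable represented solution. The time is $O(b)$ times the size, so it remains to build small networks.

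### 3.1. First dynamic program: one counter and four phases

Let $B=\{i_1,\dots,i_\nu\}\subseteq\mathcal I_0$ be nonempty and sorted by color, and let $L\ge 1$ be an integer. We scan $B$ while counting the packed items that still await a partner. The scan has four phases. A packed item opens a pair in phases 1 and 3, and closes a pair in phases 2 and 4.

Formally, the network $N(B,L)$ has a source $(0,1,0)$, a sink, and nodes $(u,\phi,\ell)$ with position $1\le u\le\nu$, phase $1\le\phi\le4$ and counter $0\le\ell\le L$.

A phase transition $\phi\to\phi'$ is *allowed* at position $u$ if both of the following hold:

- $\phi\le\phi'$;
- if $u>1$ and $i_{u-1},i_u$ have the same color, then $\phi'=\phi$ or $(\phi,\phi')=(2,3)$.

For each allowed transition, the node $(u-1,\phi,\ell)$ has two outgoing arcs:

- a *skip arc* to $(u,\phi',\ell)$, carrying no item;
- an arc carrying $i_u$, which leads to $(u,\phi',\ell+1)$ if $\phi'\in\{1,3\}$ and to $(u,\phi',\ell-1)$ otherwise.

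Arcs that would take the counter outside $[0,L]$ are omitted. Each node $(\nu,\phi,0)$ is joined to the sink. The size is $O(|B|L)$.

**Lemma 4.** *$N(B,L)$ is a packing network, and it represents every pairable subset of $B$ with at most $2L$ items.*

*Proof.* Take a source–sink path, and give item $i_u$ the phase of the node at position $u$. Each item is scanned once. Since the items are sorted by color, the transition rule implies that no color occurs in two of the phase groups $\{1\}$, $\{2,3\}$ and $\{4\}$.

The counter starts and ends at zero and is never negative. We can therefore pair each packed item that decreases it with an earlier one that increases it, using every packed item once. An item of phase 2 is paired with one of phase 1. An item of phase 4 is paired with one of phase 1 or 3. In both cases the colors differ, so the set is pairable.

Conversely, let $T\subseteq B$ be pairable with $|T|=2s\le2L$. If $T$ is empty, skip every item in phase 1. Otherwise let $x,y,z$ be the sizes of the parts of its median split, and let $c$ be the middle color. By (1), the numbers $s-z$ and $s-x$ are nonnegative, and their sum is $y$.

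Use phase 1 for the colors below $c$ and phase 4 for those above $c$. Within color $c$, pack the first $s-z$ items of $T$ in phase 2 and the remaining $s-x$ in phase 3. The counter moves monotonically between the successive values

$$
0,\quad x,\quad s-y,\quad z,\quad 0.
$$

All of them lie in $[0,s]$, so this path exists. ∎

The algorithm $\mathtt{DP}_{\rm det}$ evaluates (2) on $N(\mathcal I_0,r)$.

**Proposition 1.** *$\mathtt{DP}_{\rm det}$ solves the CKP deterministically in $O(bnr)\subseteq O(bn^2)$ time.*

*Proof.* By Lemma 4, the network represents every solution and only pairable sets. Its size is $O(nr)$, and bucket sorting by color takes $O(n)$ time. By Lemma 1, removing the dummy item from the output, if present, gives an optimal CKP set. ∎

### 3.2. Example for the first dynamic program

In the instance of Section 1, the optimal set together with the dummy item has $s=3$ and $(x,y,z)=(1,3,2)$. It follows the path below, which yields the pairs $\{1,2\}$, $\{4,6\}$ and $\{3,0\}$.

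| Item | 1 | 2 | 3 | 4 | 5 | 6 | 0 |
|---|---|---|---|---|---|---|---|
| Color | 1 | 2 | 2 | 2 | 2 | 3 | 4 |
| Phase | 1 | 2 | 3 | 3 | 3 | 4 | 4 |
| Packed | yes | yes | yes | yes | no | yes | yes |
| Counter afterwards | 1 | 0 | 1 | 2 | 2 | 1 | 0 |

### 3.3. Second dynamic program: local and global pairs

We now split the colors into two random sides and the items into random blocks. A *local* pair lies within one block and is checked by the network of Section 3.1, with a counter of logarithmic range. A *global* pair joins the two sides. Such pairs need only one signed counter, because any two items from opposite sides have different colors.

Let $\tau\le r$ be a power of two, which serves as an estimate of the number of pairs. Set

$$
\lambda=256\log_2(16\tau),\qquad J=\lceil\tau/\lambda\rceil,\qquad L=8\lambda,\qquad H=L+\lceil8\sqrt\tau\,\rceil .
$$

The random network $R_\tau$ is built as follows, with all random choices independent.

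1. Put each color in $A$ with probability $1/2$. Put each item of $\mathcal I_0$ in one of the blocks $B_1,\dots,B_J$, uniformly at random.
2. Chain the networks $N(B_j,L)$ of the nonempty blocks in order, joining the sink of each to the source of the next.
3. Make one copy of this chain for each integer $h\in[-H,H]$. The source and sink of $R_\tau$ are those of copy $0$.
4. For each arc $(v,v')$ of the chain that skips an item $i$, add a *global arc* carrying $i$ from $(v,h)$ to $(v',h+g_i)$, whenever both nodes exist.

Every outcome is a packing network. Indeed, a source–sink path scans each item once. Forgetting $h$ and reading global arcs as skip arcs gives a path through each $N(B_j,L)$, so the items on non-global arcs form a pairable set. Since $h$ starts and ends at zero, the global arcs carry equally many items from each side, and these form a pairable set too.

The size of $R_\tau$, and the time needed to build it, are

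$$
O(nLH)=O(n\sqrt\tau\,\log2\tau). \tag{3}
$$

For a set $T$, write $T_j=T\cap(B_1\cup\dots\cup B_j)$, with $T_0=\emptyset$. We use the following standard maximal inequality, and include its proof.

**Lemma 5.** *Fix a set $T$ and real numbers $(\alpha_i)_{i\in T}$. With probability at least $7/8$ over the choice of blocks,*

$$
\Big|\sum_{i\in T_j}\alpha_i-\frac jJ\sum_{i\in T}\alpha_i\Big|\le4\|\alpha\|_2\qquad\text{for all }0\le j\le J. \tag{4}
$$

*Proof.* Realize the block of item $i$ as $\lceil JU_i\rceil$, with the $U_i$ independent and uniform on $(0,1]$. The left side of (4) is $|D(j/J)|$, where $D(t)=\sum_i\alpha_i(\mathbf 1[U_i\le t]-t)$. For $0\le t\le1/2$,

$$
\frac{D(t)}{1-t}=\sum_i\alpha_i\Big(1-\frac{\mathbf 1[U_i>t]}{1-t}\Big)
$$

is a martingale of mean zero. Its second moment at $t=1/2$ is $\|\alpha\|_2^2$. By Doob's maximal inequality, $|D(t)|$ exceeds $4\|\alpha\|_2$ for some $t\le 1/2$ with probability at most $1/16$. Replacing $U_i$ by $1-U_i$ gives the same bound for $t\ge1/2$. ∎

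The next lemma shows that these small counter ranges suffice for any fixed set of the right cardinality.

**Lemma 6.** *Fix a pairable set $T$ with $|T|=2s$ and $\tau\le s<2\tau$, and real numbers $(\alpha_i)_{i\in T}$. With probability at least $1/8$, the following all hold: $R_\tau$ represents $T$, every block contains at most $L$ items of $T$, and (4) is satisfied.*

*Proof.* By Lemma 3(i), we have $s/2\le|T_A|\le3s/2$ with probability at least $1/4$. Condition on such a set $A$. Complementing $A$ only reverses the sign of $h$, so we may assume $|T_A|\ge s$. Choose $F$ and $P$ as in Lemma 3(ii), independently of the blocks. For $i\in T$, define

$$
\sigma_i=\begin{cases}+1,& i\in T_A\setminus F,\\ -1,&\text{otherwise.}\end{cases}
$$

Since $|T_A\setminus F|=s$, these signs sum to zero. Also, $\sigma_i=g_i$ for $i\notin F$.

*The blocks contain enough partners.* We claim that, with probability at least $7/8$,

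$$
|F\cap B_j|\le|P\cap B_j|\quad\text{and}\quad|T\cap B_j|\le L\qquad\text{for all }j. \tag{5}
$$

If $J=1$, this is certain, because $|T|<4\tau\le4\lambda$. If $J\ge2$, then $\tau/\lambda\le J\le2\tau/\lambda$, so $\mu=s/J$ lies in $[\lambda/2,2\lambda]$.

Fix $j$, and let $\xi=|F\cap B_j|-|P\cap B_j|$ and $\theta=1/16$. Using $1+t\le e^t$, and $e^t-1\le t+t^2$ for $|t|\le1$, we get

$$
\Pr[\xi>0]\le\mathbb E\,e^{\theta\xi}
\le\exp\Big(\frac{-\theta(|P|-|F|)+\theta^2(|P|+|F|)}{J}\Big)
\le e^{\mu(-\theta/4+2\theta^2)}=e^{-\mu/128}\le\frac1{16\tau}.
$$

Similarly,

$$
\Pr\big[|T\cap B_j|>L\big]\le2^{-L}(1+1/J)^{2s}\le2^{-8\lambda}e^{4\lambda}\le e^{-\lambda}\le\frac1{16\tau}.
$$

A union bound over the $J\le\tau$ blocks proves the claim.

*The signs stay balanced.* By Lemma 5 applied to $\sigma$, with probability at least $7/8$,

$$
\Big|\sum_{i\in T_j}\sigma_i\Big|\le4\sqrt{2s}\le8\sqrt\tau\qquad\text{for all }j. \tag{6}
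$$

Applying Lemma 5 to $\alpha$ as well, we see that (4), (5) and (6) hold together with conditional probability at least $5/8$. The overall probability is at least $5/32>1/8$.

*The path exists.* Assume (5) and (6). In block $j$, take the items of $F\cap B_j$ together with equally many items of $P\cap B_j$. This set is pairable because $F$ and $P$ share no color, and it has at most $L$ items. By Lemma 4, some path through $N(B_j,L)$ carries it. Follow that path, using the global arc in place of the skip arc for every other item of $T\cap B_j$.

The items packed locally in a block have total sign zero. Each item packed globally lies outside $F$, so it changes $h$ by $g_i=\sigma_i$. Thus $h=\sum_{i\in T_j}\sigma_i$ at the end of block $j$. Within a block, $h$ moves by at most $L$. By (6), $|h|\le H$ throughout, and the final value of $h$ is zero. Hence $R_\tau$ represents $T$. ∎

The same random blocks also let us restrict the weight coordinate in (2), as in [6, 9]. This requires an estimate of the weight of an optimal solution, which Lemma 2 supplies.

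> **Algorithm $\mathtt{DP}_{\rm rand}$**
>
> Record the empty set. For each power of two $\tau$ with $1\le\tau\le r$:
>
> 1. Build $R_\tau$.
> 2. Find a source–sink path that maximizes $(p,-w)$ lexicographically, ignoring the capacity. Record its set if its weight is at most $b$.
> 3. If $b\le4\tau W$, evaluate (2), keeping at the nodes of block $j$ only the integers $q\in[0,b]$ with
> $$\frac{(j-1)b}{J}-6\sqrt{bW}\ \le\ q\ \le\ \frac{jb}{J}+6\sqrt{bW}. \tag{7}$$
> Record a most profitable set that reaches the sink, if there is one.
>
> Return a most profitable recorded set, with the dummy item removed.

We can now prove the main result.

**Proposition 2.** *$\mathtt{DP}_{\rm rand}$ runs in $O(n\sqrt{rbW}\log2r)\subseteq O(bn^{3/2}\log n)$ time. It always returns a feasible CKP set, and this set is optimal with probability at least $1/8$.*

*Proof.* Every recorded set is pairable and has weight at most $b$, so the output is feasible by Lemma 1.

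Let $T^\ast$ be a best solution in the sense of Lemma 2. If it is empty, we are done. Otherwise write $|T^\ast|=2s$, and consider the iteration with $\tau\le s<2\tau$. Apply Lemma 6 to $T^\ast$ with $\alpha_i=w_i$, and assume that its conclusion holds. This happens with probability at least $1/8$.

If $w(T^\ast)\le b-2W$, then by Lemma 2 no represented set is better than $T^\ast$. Step 2 therefore records a set with the same profit and weight as $T^\ast$.

If $w(T^\ast)>b-2W$, then $b<(2s+2)W\le4\tau W$, so Step 3 is executed. Since $\sum_{i\in T^\ast}w_i^2\le bW$ and $W\le b$, inequality (4) gives

$$
\Big|w(T^\ast_j)-\frac{jb}{J}\Big|\le4\sqrt{bW}+2W\le6\sqrt{bW}\qquad\text{for all }j.
$$

On a path representing $T^\ast$, the accumulated weight at a node of block $j$ lies between $w(T^\ast_{j-1})$ and $w(T^\ast_j)$. It therefore satisfies (7), and Step 3 records a set of profit at least $p(T^\ast)$.

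It remains to bound the time. Steps 1 and 2 take time linear in the size of $R_\tau$, since the network is acyclic. When Step 3 is executed,

$$
\frac bJ\le\sqrt b\,\sqrt{4\tau W}\;\frac\lambda\tau=\frac{2\lambda}{\sqrt\tau}\sqrt{bW}=O(\sqrt{bW}).
$$

Thus (7) admits $O(\sqrt{bW})$ weights per node. By (3), one iteration takes $O(n\sqrt{\tau bW}\log2\tau)$ time. Summing over the powers of two up to $r$ proves the bound. ∎

Taking the best output of $\lceil8\ln(1/\eta)\rceil$ independent runs reduces the failure probability to at most $\eta$.

### 3.4. Improvements and extensions

For the KP, it is standard to keep only the $\lfloor b/x\rfloor$ most profitable items of each weight $x$ (see [10]). For the CKP, three times as many suitably chosen items suffice, regardless of the number of colors.

**Proposition 3.** *In $O(n+b)$ time, a CKP instance can be reduced to at most $3b(1+\ln b)$ items without changing its optimal value. The CKP can therefore be solved in $O(n+b^{5/2}\log^22b)$ time, with the success guarantee of Proposition 2.*

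*Proof.* Rank the items by decreasing profit, breaking ties by index. For each weight $x$, put $\rho=\lfloor b/x\rfloor$. First keep the top $\rho$ items of weight $x$ in each color. Among these, keep the top $3\rho$ overall. Bucket sorting and linear-time selection do this in $O(n+b)$ time. At most $\sum_{x\le b}3b/x\le 3b(1+\ln b)$ items remain.

Let $S\subseteq\mathcal I$ be optimal with the smallest sum of ranks, and fix a valid ordering of $S$. Suppose that $i\in S$ has weight $x$ and was discarded. The set $S$ has at most $\rho-1$ other items of weight $x$.

If $i$ was discarded in the first step, an unused item of the same weight and color ranks ahead of it. If $i$ was discarded in the second step, more than $2\rho$ kept items of weight $x$ are unused and rank ahead of it. They have at least three colors, so one of them differs in color from every neighbor of $i$ in the ordering.

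In either case, putting that item in the place of $i$ contradicts the choice of $S$. The running time follows from Proposition 2, since $r,W\le b$. ∎

The networks also combine with profit scaling, which was first applied to the CKP in [7].

**Proposition 4.** *For $0<\varepsilon<1$, a feasible set of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found with probability at least $1/8$ in $O(n^{5/2}\log n/\varepsilon)$ time for nonnegative profits, and in $O(n^3\log n/\varepsilon)$ time for arbitrary profits.*

*Proof.* Assume $p_{\max}=\max_ip_i>0$, since otherwise the empty set is optimal. We use two results of [7]. Items with $p_i\le-p_{\max}$ can be deleted without changing OPT (Lemma 2.3 there). A number $G$ with $p_{\max}\le G\le\mathrm{OPT}\le3G$ can be computed in $O(n)$ time (Theorem 3.1 and equation (3.6) there).

Put $\delta=\varepsilon G/n$ and $\hat p_i=\lfloor p_i/\delta\rfloor$. Then $|\hat p_i|\le2n/\varepsilon$, and an optimal solution $T^\ast$ satisfies $0\le \hat p(T^\ast)\le3n/\varepsilon$. On each $R_\tau$, use the analogue of (2) that stores the minimum weight for each node and each scaled profit, within the range given below. Return a set of largest scaled profit among those found with weight at most $b$.

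Apply Lemma 6 to $T^\ast$ with $\alpha_i=\hat p_i$, and assume that its conclusion holds. For nonnegative profits, every prefix of a path representing $T^\ast$ has scaled profit in $[0,3n/\varepsilon]$. For arbitrary profits, (4) and the bound of $L$ items per block show that its absolute value is at most

$$
\frac{3n}{\varepsilon}+(4\sqrt n+L)\frac{2n}{\varepsilon}=O(n^{3/2}/\varepsilon).
$$

Restricting the table to these ranges gives the stated times by (3). The returned set $S$ satisfies

$$
p(S)\ge\delta\hat p(S)\ge\delta\hat p(T^\ast)\ge\mathrm{OPT}-n\delta\ge(1-\varepsilon)\mathrm{OPT}.\qquad ∎
$$

## 4. Lower bounds on the size of packing networks

The network $N(\mathcal I_0,n)$ has size $O(n^2)$ and represents every pairable set. It is *layered*: for a fixed order of the items, every source–sink path visits disjoint layers $0,1,\dots,n+1$ before the sink, and an arc entering layer $u$ can carry only the $u$-th item.

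Taking $r=n$ and joining the networks $R_\tau$ in parallel gives a random network of size $O(n^{3/2}\log n)$. It represents each pairable set with probability at least $1/8$.

Neither exponent can be reduced, even with two colors. The proof uses the cut-and-paste reasoning familiar from read-once branching programs [12].

**Proposition 5.** *Let $n$ be divisible by 8, and let $\mathcal I$ have $n/2$ items of each of two colors.*

*(i) A layered packing network representing every pairable set has at least $n^2/24$ nodes.*

*(ii) If a random packing network, layered or not, represents each pairable set with probability at least $\gamma$, then its expected number of nodes is at least $\gamma n^{3/2}/120$.*

*Proof.* Delete all nodes that lie on no source–sink path. Define the *imbalance* of a set $T$ as $k_1(T)-k_2(T)$. Pairable subsets of $\mathcal I_0$ have imbalance $-1$, $0$ or $1$. All paths from the source to a node $v$ can be completed by the same path to the sink. Their imbalances therefore take at most three values.

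(i) Consider the layer reached just after $u\le n/2$ items of $\mathcal I$, of which $u_1$ have color 1 and $u_2$ have color 2. Subsets of these items attain each of the $u+1$ imbalances in $[-u_2,u_1]$. Each imbalance can be canceled by later items, since $u_1\le n/2-u_2$ and $u_2\le n/2-u_1$. The layer thus has at least $(u+1)/3$ nodes. Summing over $u$ proves (i).

(ii) Call a subset of $\mathcal I$ *balanced* if its imbalance is zero. Balanced sets are pairable, and there are $\binom n{n/2}\ge2^n/\sqrt{2n}$ of them. By complementation, at least half have $n/2$ or more items. Call these *large*.

Fix a network. For a node $v$, let $U_v$ be the set of items of $\mathcal I$ that occur on some path from the source to $v$. No item of $U_v$ occurs on a path from $v$ to the sink, since otherwise some source–sink path would repeat it. So if a path through $v$ represents $T\subseteq\mathcal I$, its part before $v$ carries exactly $T\cap U_v$.

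Call $v$ *central* if $u=|U_v|$ lies in $[n/8,7n/8]$. A set of $u$ items has at most $\binom u{\lfloor u/2\rfloor}\le2^u/\sqrt u$ subsets of any given imbalance. The number of balanced sets represented by paths through a central node is therefore at most

$$
3\cdot\frac{2^u}{\sqrt u}\cdot\frac{2^{n-u}}{\sqrt{n-u}}\le\frac{10\cdot2^n}{n}.
$$

A path representing a large balanced set visits at least $n/4$ central nodes. Indeed, for $n/8\le j\le3n/8$, the head of its $j$-th item-carrying arc has at least $n/8$ items before it and at least $n/8$ after it.

Suppose the network has $V$ nodes and represents $K$ large balanced sets. Double counting gives $Kn/4\le10V\,2^n/n$. Since $\mathbb EK\ge\gamma\,2^n/(2\sqrt{2n})$, we obtain

$$
\mathbb EV\ge\frac{\gamma n^{3/2}}{80\sqrt2}\ge\frac{\gamma n^{3/2}}{120}.\qquad ∎
$$

Proposition 5 concerns encodings of the color condition alone. It does not bound the running time of algorithms that use weights or profits to decide which sets to represent.

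## 5. Conclusions

Viewing the color condition as a pairing condition reduces the time for solving the CKP exactly from $O(bn^4)$ to $O(bn^2)$. Separating local from global pairs at random reduces it further to $O(bn^{3/2}\log n)$, for any number of colors. When the weights are within a constant factor of each other, the time is within a logarithmic factor of Bellman's bound for the KP.

We leave open whether $bn^{1+o(1)}$ time is possible for arbitrary weights, and whether the exponent $3/2$ can be reached deterministically. The constants in the randomized construction are large, and neither algorithm has been tested computationally. The deterministic one is the more natural candidate for pricing in colored bin packing.
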